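# A SHORT PROOF OF THE SAMPLE BOUND FOR THE GAUSSIAN TRACE ESTIMATOR OF A POSITIVE SEMI-DEFINITE MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real symmetric positive semi-definite matrix, let $\epsilon>0$ and let $0<\delta<1$. We show that averaging $z^TAz$ over $M\ge 4(1+\epsilon)\epsilon^{-2}\ln(1/\delta)$ independent standard Gaussian vectors gives $\mathrm{trace}(A)$ to relative error $\epsilon$ with probability at least $1-\delta$. For $\epsilon\le4$ this implies the bound $20\epsilon^{-2}\ln(2/\delta)$ of Avron and Toledo, whose argument assumes $\epsilon\le0.1$. The proof is one integration by parts with one test function. It does not diagonalize $A$, computes no moment generating function, and handles both tails together.

A second test function determines exactly when the constant 20 is valid: for $\epsilon$ up to a threshold between 7 and 7.1, and not beyond.

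## 1. Introduction

Some matrices are too expensive to form, although their quadratic forms are cheap to evaluate. Inverses and other functions of large sparse matrices are typical examples. Girard [7] and Hutchinson [9] proposed estimating the trace of such a matrix by averaging $z^TAz$ over random vectors $z$. The cost of the method is the number of vectors.

Avron and Toledo [1] bounded this number for positive semi-definite matrices. Their main result (Theorem 10 of the April 2010 version) says that $20\epsilon^{-2}\ln(2/\delta)$ Gaussian vectors give relative error at most $\epsilon$ with probability at least $1-\delta$. The statement does not restrict $\epsilon$, but the proof assumes $\epsilon\le0.1$. Later authors shortened the proof and improved the constant, while keeping its outline.

This paper makes three contributions, all for Gaussian vectors and positive semi-definite matrices:

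1. We prove the theorem, for $\epsilon\le4$, from the Cauchy-Schwarz inequality and one-dimensional integration by parts. Lemma 3 and Theorem 4 are the entire argument.
2. We obtain $\ln(1/\delta)$ in place of $\ln(2/\delta)$, because the argument never separates overestimates from underestimates.
3. We show that the unrestricted statement is false, and we prove it for every $\epsilon$ for which it is true (Theorem 6).

## 2. The Chernoff Argument and Related Work

The proof in [1] expands the moment generating function of the estimator in elementary symmetric polynomials of the eigenvalues. Roosta-Khorasani and Ascher [13] avoid the expansion and reduce the constant to 8. The simplest proof that we know is the weighted chi-squared argument of Laurent and Massart [10], which Cortinovis and Kressner [4] use for trace estimation. For $\mathrm{trace}(A)=1$ and $\epsilon\le1$ it runs as follows.

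1. Diagonalize $A$.
2. Use rotation invariance to write the error as $\frac1M\sum_{i,j}\lambda_j(y_{ij}^2-1)$, with independent standard normal $y_{ij}$.
3. Compute $\mathrm{E}\exp(s(y^2-1))=e^{-s}(1-2s)^{-1/2}$.
4. Show that this is at most $\exp(2s^2)$ for $|s|\le1/4$.
5. Multiply over $i$ and $j$, and use $\sum_j\lambda_j^2\le1$.
6. Apply Markov's inequality to each tail with an optimized parameter, and add the two bounds.

Recent proofs of the Hanson-Wright inequality [15, 18] cover more distributions, but they work by reduction to the Gaussian case. Hallman [8] obtains finer tail comparisons using majorization.

Our tools come from Stein's method. The identity in Lemma 3 is an instance of Stein's integration by parts formula [16], and a special case of an identity of Nourdin and Peccati [11]. Chatterjee [3] and Nourdin and Viens [12] derive concentration from identities of this type, when the factor that we call $V$ is bounded by an affine function of the variable. The examples in [12] include a Gaussian quadratic functional. Bobkov, Götze and Houdré [2], Viens [17] and Saumard [14] extract tail bounds from such identities directly, without a moment generating function.

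These are the closest arguments to ours, and the general strategy is theirs. What we add is the test function in Theorem 4. It yields a two-sided bound in one line, with no density formula or differential inequality.

## 3. Comparing the Bounds and Their Proofs

Throughout, $A\in\mathbb{R}^{n\times n}$ is symmetric positive semi-definite, $\epsilon>0$ and $0<\delta<1$. The terminology is that of [1].

**Definition 1.** Draw $z_1,\dots,z_M\in\mathbb{R}^n$ with all entries $z_{ij}$ independent and standard normal. The *Gaussian trace estimator* is
$$G_M=\frac1M\sum_{i=1}^M z_i^TAz_i .$$

**Definition 2.** We call $G_M$ an *$(\epsilon,\delta)$-approximator* of $\mathrm{trace}(A)$ when the event $|G_M-\mathrm{trace}(A)|>\epsilon\,\mathrm{trace}(A)$ has probability at most $\delta$.

The estimator is exact when $A=0$, so we assume from now on that $A\ne0$.

| Source | Sufficient $M$ | Range proved | Diagonalization and moment generating function | Tails |
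|---|---|---|---|---|
| [1] | $20\epsilon^{-2}\ln(2/\delta)$ | $\epsilon\le0.1$ | yes | separately |
| [13] | $8\epsilon^{-2}\ln(2/\delta)$ | $\epsilon<1$ | yes | separately |
| [4] | $4(1+\epsilon)\epsilon^{-2}\ln(2/\delta)$ | all $\epsilon$ | yes | separately |
| Theorem 4 | $4(1+\epsilon)\epsilon^{-2}\ln(1/\delta)$ | all $\epsilon$ | no | together |

TABLE 1. Bounds that hold uniformly over positive semi-definite matrices. The papers [4, 13] also give bounds that depend on the matrix.

The Chernoff argument is already short, so the gain lies in what the new proof does without. No eigenvalue appears in it, and the only fact used about the normal density is $\varphi'(x)=-x\varphi(x)$. There is no integral to evaluate, no logarithm to estimate and no parameter to optimize. The one constant in the test function is read off from Lemma 3.

## 4. Analysis of the Gaussian Estimator

We first integrate by parts, and then choose the test function.

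**Lemma 3.** *Suppose that $\mathrm{trace}(A)=1$, and set*
$$Y=G_M-1,\qquad V=\frac{2}{M^2}\sum_{i=1}^M\|Az_i\|_2^2 .$$
*Then $0\le V\le 2(1+Y)/M$. For every Lipschitz function $f$ that is differentiable outside a finite set,*
$$\mathrm{E}\big(Yf(Y)\big)=\mathrm{E}\big(Vf'(Y)\big).\tag{4.1}$$

*Proof.* The Cauchy-Schwarz inequality for the form $x^TAy$ gives $(Az)_j^2\le A_{jj}\,z^TAz$. Summing over $j$ gives $\|Az\|_2^2\le z^TAz$, and the bound on $V$ follows.

For a standard normal $x$, integration by parts gives $\mathrm{E}(xF(x))=\mathrm{E}(F'(x))$ whenever $F$ is locally Lipschitz and $F'$ grows at most polynomially. Apply this in the variable $z_{ij}$ to $F=(Az_i)_jf(Y)$. The chain rule holds almost surely, because the nonconstant polynomial $Y$ takes any given value with probability zero. Since $\partial Y/\partial z_{ij}=2(Az_i)_j/M$, we get
$$\mathrm{E}\big(z_{ij}(Az_i)_jf(Y)\big)=A_{jj}\,\mathrm{E}\big(f(Y)\big)+\frac2M\,\mathrm{E}\big((Az_i)_j^2f'(Y)\big).$$
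Summing over $j$ and averaging over $i$ gives $\mathrm{E}(G_Mf(Y))=\mathrm{E}(f(Y))+\mathrm{E}(Vf'(Y))$, which is (4.1). □

The choices $f(y)=1$ and $f(y)=y$ give the mean and the variance of $G_M$. To get the failure probability, we choose $f$ so that the outcomes with $|Y|<\epsilon$ can be cancelled from the two sides of (4.1).

**Theorem 4.** *For every nonzero symmetric positive semi-definite $A$ and every $\epsilon>0$,*
$$\Pr\big(|G_M-\mathrm{trace}(A)|\ge\epsilon\,\mathrm{trace}(A)\big)\le\exp\left(-\frac{M\epsilon^2}{4(1+\epsilon)}\right).$$
*Hence $G_M$ is an $(\epsilon,\delta)$-approximator for $M\ge4(1+\epsilon)\epsilon^{-2}\ln(1/\delta)$. In particular, if $\epsilon\le4$ then $M\ge20\epsilon^{-2}\ln(2/\delta)$ suffices.*

*Proof.* Scale $A$ so that its trace is 1, and let $c=M/(4(1+\epsilon))$. By Lemma 3, $2cV\le1$ whenever $|Y|<\epsilon$. Define
$$w(y)=\exp\big(c\min(y^2,\epsilon^2)\big),\qquad f(y)=\frac{w(y)-1}{y},\qquad f(0)=0 .$$
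The function $f$ is Lipschitz, and it is smooth except at $\pm\epsilon$. Since $w\ge1$, for $y\ne0,\pm\epsilon$ we have
$$f'(y)\le\frac{w'(y)}{y}=2c\,w(y)\,\mathbf{1}_{|y|<\epsilon}.$$
Because $V\ge0$, identity (4.1) now gives
$$\mathrm{E}\big(w(Y)\big)-1=\mathrm{E}\big(Vf'(Y)\big)\le\mathrm{E}\big(w(Y)\mathbf{1}_{|Y|<\epsilon}\big).\tag{4.2}$$
That is, $\mathrm{E}(w(Y)\mathbf{1}_{|Y|\ge\epsilon})\le1$. On the event $|Y|\ge\epsilon$ we have $w(Y)=\exp(c\epsilon^2)$, so $\Pr(|Y|\ge\epsilon)\le\exp(-c\epsilon^2)$. □

This completes the proof of the main result. The remaining statements are by-products.

For projections, the same argument recovers the bound $24\,\mathrm{rank}(A)\ln(2/\delta)$ of [1, Lemma 11], with a small improvement.

**Lemma 5.** *If $A$ is an orthogonal projection of rank $r\ge1$ and $M\ge(16r+8)\ln(1/\delta)$, then $\Pr(\mathrm{round}(G_M)\ne r)\le\delta$.*

*Proof.* The scaled matrix $B=A/r$ has trace 1 and satisfies $B^2=B/r$. For this matrix $V=2(1+Y)/(Mr)$, so the proof of Theorem 4 applies with $Mr$ in place of $M$. Taking $\epsilon=1/(2r)$ gives $\Pr(|G_M-r|\ge1/2)\le\exp(-M/(16r+8))$. □

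## 5. Extending the Range of $\epsilon$

Tolerances above 1 are of little practical interest, but the statement in [1] allows them, so we settle that case too. Let
$$\psi(t)=\frac{t-\ln(1+t)}{2},\qquad\text{so that}\qquad\psi'(t)=\frac{t}{2(1+t)} .$$
The ratio $\psi(t)/t^2=\int_0^1\frac{s\,ds}{2(1+st)}$ decreases strictly from $1/4$ to $0$. It therefore equals $1/20$ at a unique point $\epsilon_*$. Evaluating it at 7 and at 7.1 shows that $7<\epsilon_*<7.1$.

**Theorem 6.** *For every nonzero symmetric positive semi-definite $A$ and every $\epsilon>0$,*
$$\Pr\big(|G_M-\mathrm{trace}(A)|\ge\epsilon\,\mathrm{trace}(A)\big)\le\exp(-M\psi(\epsilon)).$$
*The condition $M\ge20\epsilon^{-2}\ln(2/\delta)$ guarantees an $(\epsilon,\delta)$-approximator for all such $A$ and all $0<\delta<1$ if and only if $\epsilon\le\epsilon_*$.*

*Proof.* Repeat the proof of Theorem 4 with $w(y)=\exp\big(M\psi(\min(|y|,\epsilon))\big)$. The function $f=(w-1)/y$ is again Lipschitz, and it is differentiable except at $\pm\epsilon$. By Lemma 3, almost surely
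$$Vf'(Y)\le V\,\frac{w'(Y)}{Y}=\frac{MV}{2(1+|Y|)}\,w(Y)\mathbf{1}_{|Y|<\epsilon}\le w(Y)\mathbf{1}_{|Y|<\epsilon}.$$
Thus (4.2) holds, and the tail bound follows as before. If $\epsilon\le\epsilon_*$ then $\psi(\epsilon)\ge\epsilon^2/20$, so the stated condition on $M$ suffices.

For the converse, fix $\epsilon>\epsilon_*$ and take $A=e_1e_1^T$. Then $G_M$ is the average of $M$ independent $\chi^2(1)$ variables. Cramér's theorem [5, Theorem 2.2.3], applied to these variables, states that
$$\lim_{M\to\infty}\frac1M\ln\Pr(G_M>1+\epsilon)=-\sup_{t<1/2}\Big(t(1+\epsilon)+\tfrac12\ln(1-2t)\Big)=-\psi(\epsilon).$$
Set $\delta=2\exp(-M\epsilon^2/20)$, so that $M=20\epsilon^{-2}\ln(2/\delta)$. Since $\psi(\epsilon)<\epsilon^2/20$, for large $M$ we have $\Pr(G_M>1+\epsilon)>\delta$, and the guarantee fails. □

Cramér's theorem is used only for this counterexample. None of the upper bounds depends on it.

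## 6. Conclusions

The sample bound for the Gaussian estimator follows from the inequality $\|Az\|_2^2\le\mathrm{trace}(A)\,z^TAz$ and one integration by parts. For positive semi-definite matrices, this gives a uniform bound slightly better than that of [4]. A change of test function gives the best possible uniform exponent.

The Chernoff argument keeps two advantages: it applies to indefinite matrices, and it gives bounds in terms of the Frobenius norm [4]. Our proof also needs the normal density, so it does not cover the Rademacher and unit vector estimators that [1] analyzes. The survey [6] discusses the choice of distribution.
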